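# Sharp Lower Bounds for Bounded-Degree Preconditioning of Weighted Toeplitz Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much can be gained by adapting a preconditioner to the weights in a regularized Toeplitz least squares problem of order $n$. An unlimited setup phase may compute $n^{1+\delta}$ real numbers from the weights. The search directions, or the inverse of the preconditioner, must be polynomials of a fixed degree $L$ in these numbers. For $\delta<1/(L(L+1))$, weight ratios up to a small power of $n$, and infinitely many $n$, we determine the best worst-case error and condition number up to terms that vanish as $n\to\infty$. They equal the Chebyshev bounds obtained by preconditioning with constant weights. The hard problems have an explicit circulant matrix, which depends on $n$ and $L$, and random two-valued weights. The lower bounds are unconditional and put no restriction on the size of the stored numbers.

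**Key words.** weighted Toeplitz least squares, preconditioning, lower bounds, Chebyshev polynomials, constraint preconditioning, Hermitian/skew-Hermitian splitting

**AMS subject classifications.** Primary, 65F08, 65F10; Secondary, 15B05, 68Q17

## 1. Introduction

Least squares problems with a Toeplitz matrix can often be solved with a few fast Fourier transforms. In imaging, however, nonuniform noise and nonlinear sensors give each equation its own weight, and the weights destroy the shift invariance on which the fast methods rely.

We are concerned with the problem

$$\min_x\ \|D(Kx-f)\|_2^2+\mu\|x\|_2^2, \tag{1.1}$$

where $K$ is an $n$-by-$n$ Toeplitz matrix scaled so that $\|K\|_2\le1$, $\mu>0$, and $D^2$ is diagonal with entries in $[a,b]$, $0<a<b$. The normal equations are

$$Ax=g,\qquad A=K^TD^2K+\mu I,\quad g=K^TD^2f. \tag{1.2}$$

We measure the variation of the weights by $\kappa=(b+\mu)/(a+\mu)$.

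Many preconditioners have been proposed for (1.1). They include circulant approximations [6], combinations of circulant and diagonal matrices [3], and factorized banded inverses [12]. Benzi and Ng [1] applied constraint preconditioning and the Hermitian/skew-Hermitian splitting (HSS) to an augmented form of the problem, an approach developed further in [14]. The iteration counts in [1] remain substantial for ill-conditioned problems. This raises the question whether a more elaborate preconditioner of a similar kind could remove the dependence on $\kappa$.

Known lower bounds do not answer this question. The negative results in [15, 18] concern multilevel Toeplitz matrices and preconditioners taken from a matrix algebra. Bounds of order $\sqrt\kappa\log(1/\epsilon)$ are known for algorithms that access a matrix only through products [2, 13] or proximal steps [20]. Their proofs hide information from the algorithm, whereas in (1.1) both $K$ and $D$ are fully known when the preconditioner is built. Reductions such as those in [10] treat other matrix classes and give only conditional hardness.

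In this paper we prove lower bounds that allow arbitrary preprocessing. Let $T_k$ be the Chebyshev polynomial of degree $k$, and put

$$\tau=\frac{\kappa+1}{\kappa-1},\qquad \varepsilon_k=\frac1{T_k(\tau)},\qquad \kappa_k=\frac{1+\varepsilon_k}{1-\varepsilon_k}. \tag{1.3}$$

If $\sqrt\kappa=\coth\omega$, then $\sqrt{\kappa_k}=\coth k\omega$, so that $\kappa_k\ge\kappa/k^2$.

Constant-weight preconditioning, combined with $L$ multiplications by $A$, gives relative error at most $\varepsilon_{L+1}$ and condition number at most $\kappa_{L+1}$. We show that both values are asymptotically optimal in the worst case among all methods of degree $L$ in $n^{1+\delta}$ stored numbers. Here $L$ is fixed, $\delta<1/(L(L+1))$, $\kappa\le n^c$ for a small $c>0$, and $n$ runs through an infinite sequence. The result concerns specially constructed circulant matrices $K$, and makes no assertion about a fixed blur such as a Gaussian.

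Counting parameters cannot prove such a result, since our weights are described by fewer than $n$ bits. We start instead from the monomial count of Shoup and Smolensky [19], also used by Raz [17] and by Kumar and Volk [9]. These works are the closest to ours in method. They rule out exact representations by small circuits of arbitrary wiring. We fix the form of the method in advance, but rule out even weak approximation, and we separate degree $L$ from degree $L+1$. Both features are needed to obtain the Chebyshev constant.

Section 2 defines the class of methods and recalls the upper bound. Section 3 proves an inapproximability theorem for products of random signs and circulants, and section 4 places such a product inside $A^{-1}$. The main theorem is derived in section 5 and applied to specific preconditioners in section 6. Section 7 lists some open questions.

## 2. Methods of bounded degree

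A *scheme* of degree $L$, storage $s$, and width $J$ is a list of maps

$$\phi_1,\dots,\phi_J:\mathbb R^s\times\mathbb R^n\to\mathbb R^n$$

such that, for each $g$, the entries of $\phi_i(\theta,g)$ are polynomials in $\theta$ of total degree at most $L$. Its search space is

$$\mathcal S(\theta,g)=\operatorname{span}\{\phi_1(\theta,g),\dots,\phi_J(\theta,g)\}.$$

The maps may depend in any way on $K,a,b,\mu$, but not on $D$. The vector $\theta$ is the output of the setup phase. It may be any function of $D$ and the other matrix data, but it is chosen before $g$ is given. The method is then credited with the best vector in $\mathcal S(\theta,g)$, so inner products and step lengths are free.

Similarly, a *preconditioner family* of degree $L$ and storage $s$ is a polynomial map $X:\mathbb R^s\to\mathbb R^{n\times n}$ of degree at most $L$ that does not depend on $D$. The matrix $X(\theta)$ plays the role of the inverse of the preconditioner.

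For example, a product of $L$ freely chosen diagonal, circulant, or Toeplitz matrices has degree $L$ and storage at most $2Ln$. Sums do not raise the degree. Neither do factors independent of $D$, such as Fourier transforms or exact solves with unweighted Toeplitz problems. Complex parameters count as pairs of real ones.

The simplest method in this class uses

$$P=aK^TK+\mu I.$$

Up to sign and the choice of the constant weight, $P$ is the Schur complement of the regularized constraint preconditioner of [1]. For a unit vector $x$ we have

$$1\le\frac{x^TAx}{x^TPx}\le\frac{b\|Kx\|_2^2+\mu}{a\|Kx\|_2^2+\mu}\le\kappa .$$

Define the polynomial $\pi$ of degree $L$ by

$$1-\lambda\pi(\lambda)=\varepsilon_{L+1}\,T_{L+1}\!\left(\frac{\kappa+1-2\lambda}{\kappa-1}\right),$$

and let $X=\pi(P^{-1}A)P^{-1}$. This matrix is symmetric and has degree $L$ in the entries of $D^2$. The eigenvalues of $XA$ lie within $\varepsilon_{L+1}$ of $1$. Writing $\|x\|_A^2=x^TAx$, we obtain the classical bound for polynomial preconditioning [7].

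**Proposition 2.1.** *For every $K$ with $\|K\|_2\le1$ there is a preconditioner family of degree $L$ and storage $n$ that supplies, for every admissible $D$, a symmetric positive definite $X$ with*

$$\frac{\lambda_{\max}(XA)}{\lambda_{\min}(XA)}\le\kappa_{L+1},\qquad \|A^{-1}g-Xg\|_A\le\varepsilon_{L+1}\|A^{-1}g\|_A\quad\text{for all }g.$$

## 3. Products of random signs and circulants

Let $k\ge2$, and let $p_1,\dots,p_k\ge13$ be distinct primes congruent to $1$ modulo $4$. Put

$$\mathcal X=\mathbb Z_{p_1}\times\dots\times\mathbb Z_{p_k},\qquad N=|\mathcal X|,\qquad t=N/\max_jp_j .$$

Following Paley [16], use the Legendre symbol to define $c_j(y)=p_j^{-1/2}\bigl(\frac y{p_j}\bigr)+p_j^{-1}$. The circulant with entries $c_j(y-y')$ is real and symmetric. By the evaluation of quadratic Gauss sums its eigenvalues are $\pm1$. Also $c_j(y)^2\le2/p_j$. Let $C_j$ be the $N$-by-$N$ matrix that applies this circulant along coordinate $j$.

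Let $\sigma_j(u)$, for $1\le j\le k$ and $u\in\mathcal X$, be independent uniform signs, and let $\Sigma_j=\operatorname{diag}(\sigma_j)$. Define the orthogonal matrices

$$U_0=I,\qquad U_j=\Sigma_jC_jU_{j-1},\qquad U=U_k .$$

Coordinate $j$ changes only at step $j$, so

$$U(v,u)=\prod_{j=1}^kc_j(v_j-u_j)\,\sigma_j(v_1,\dots,v_j,u_{j+1},\dots,u_k),\qquad U(v,u)^2\le\frac{2^k}N. \tag{3.1}$$

For each $u\in\mathcal X$, fix polynomial maps $\psi_1(\cdot,u),\dots,\psi_J(\cdot,u):\mathbb R^s\to\mathbb R^N$ of degree at most $L$, where $L\ge1$. They must not depend on the signs. Let $Q_{\theta,u}$ be the orthogonal projector onto the span of their values at $\theta$. Our goal is to bound

$$\eta(\sigma)=\sup_{\theta\in\mathbb R^s}\ \frac1N\sum_{u\in\mathcal X}\|Q_{\theta,u}Ue_u\|_2^2 . \tag{3.2}$$

*Removing the supremum.* Let $\mathbf u=(u^1,\dots,u^t)$ be uniform in $\mathcal X^t$. Each of the $J^t$ tensors

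$$\psi_{l_1}(\theta,u^1)\otimes\dots\otimes\psi_{l_t}(\theta,u^t)$$

is a vector polynomial in $\theta$ of degree at most $Lt$. Let $Q_{\mathbf u}$ be the orthogonal projector onto the span of all their coefficient vectors. Counting monomials as in [19] gives

$$\operatorname{rank}Q_{\mathbf u}\le J^t\binom{s+Lt}{Lt}\le\Delta:=\bigl(Je^L(1+s/t)^L\bigr)^t. \tag{3.3}$$

For every $\theta$, the range of $\bigotimes_iQ_{\theta,u^i}$ lies in the range of $Q_{\mathbf u}$. Put $w_{\mathbf u}=\bigotimes_iUe_{u^i}$. The $t$th power of the average in (3.2) equals $\mathbb E_{\mathbf u}\|(\bigotimes_iQ_{\theta,u^i})w_{\mathbf u}\|_2^2$. Therefore

$$\eta(\sigma)^t\le\mathbb E_{\mathbf u}\|Q_{\mathbf u}w_{\mathbf u}\|_2^2. \tag{3.4}$$

*Averaging over the signs.* By (3.1), the entry of $w_{\mathbf u}$ with index $\mathbf v\in\mathcal X^t$ is a constant times the monomial

$$\chi(\mathbf u,\mathbf v)=\prod_{j=1}^k\chi_j(\mathbf u,\mathbf v),\qquad \chi_j(\mathbf u,\mathbf v)=\prod_{i=1}^t\sigma_j(v^i_1,\dots,v^i_j,u^i_{j+1},\dots,u^i_k).$$

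We reduce monomials by the rule $\sigma_j(u)^2=1$. Distinct reduced monomials are orthonormal functions of $\sigma$.

Collecting terms gives $w_{\mathbf u}=\sum_\chi\chi(\sigma)w_{\mathbf u,\chi}$, where the nonzero vectors $w_{\mathbf u,\chi}$ are independent of $\sigma$ and have disjoint supports. Set

$$\lambda_{\mathbf u}(\chi)=\frac{\|Q_{\mathbf u}w_{\mathbf u,\chi}\|_2^2}{\|w_{\mathbf u,\chi}\|_2^2}\in[0,1].$$

Since the $w_{\mathbf u,\chi}$ are orthogonal, (3.3) implies

$$\sum_\chi\lambda_{\mathbf u}(\chi)\le\Delta. \tag{3.5}$$

Now let $\mathbf v$ be uniform and independent of $\mathbf u$, and write $\lambda=\lambda_{\mathbf u}(\chi(\mathbf u,\mathbf v))$. By (3.1), $\|w_{\mathbf u,\chi}\|_2^2\le2^{kt}\Pr_{\mathbf v}[\chi(\mathbf u,\mathbf v)=\chi]$. Thus (3.4) yields

$$\mathbb E_\sigma\,\eta^t\le\mathbb E_{\mathbf u}\sum_\chi\|Q_{\mathbf u}w_{\mathbf u,\chi}\|_2^2\le2^{kt}\,\mathbb E_{\mathbf u,\mathbf v}\,\lambda. \tag{3.6}$$

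*Counting coincidences.* We next show that few indices $\mathbf v$ share a typical monomial. Write $\mathbf v_j=(v_j^1,\dots,v_j^t)$. Let $m_j(\mathbf u,\mathbf v)\ge1$ be the number of elements of $\mathbb Z_{p_j}^t$ that can replace $\mathbf v_j$ without changing $\chi_j$.

Both $\chi_j$ and $m_j$ depend only on $\mathbf u,\mathbf v_1,\dots,\mathbf v_j$. For fixed $\mathbf u,\mathbf v_1,\dots,\mathbf v_{j-1}$, the sum of $1/m_j$ over those $\mathbf v_j$ that give a prescribed $\chi_j$ is either $0$ or $1$. Moreover, $\chi$ determines each $\chi_j$, because different layers use different signs. Summing over $\mathbf v_k$, then over $\mathbf v_{k-1}$, and so on, we find

$$\sum_{\mathbf v:\ \chi(\mathbf u,\mathbf v)=\chi}\frac1{m_1\cdots m_k}\le1 .$$

Together with (3.5), this gives

$$\mathbb E_{\mathbf u,\mathbf v}\,\frac{\lambda}{m_1\cdots m_k}\le\frac\Delta{N^t}. \tag{3.7}$$

To estimate $\mathbb E\,m_j$, write a point of $\mathcal X$ as $(\ell,y)$, where $y$ is its $j$th coordinate. The label $\ell$ takes $\Lambda=N/p_j\ge t$ values. The $t$ points $(\ell^i,v^i_j)$ that occur in $\chi_j$ are independent and uniform. By orthonormality,

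$$m_j=\mathbb E_\sigma\prod_{i=1}^t\Bigl(\sigma_j(\ell^i,v_j^i)\sum_y\sigma_j(\ell^i,y)\Bigr).$$

Averaging over $\mathbf u$ and $\mathbf v$, we get

$$\mathbb E\,m_j=\mathbb E_\sigma\Bigl(\frac1\Lambda\sum_\ell\gamma_\ell^2\Bigr)^t,\qquad \gamma_\ell=p_j^{-1/2}\sum_y\sigma_j(\ell,y).$$

The $\gamma_\ell$ are independent. Their even moments are at most those of a standard normal variable, as one sees by expanding the powers. The moment formula for the chi-squared distribution and the arithmetic-geometric mean inequality now give

$$\mathbb E\,m_j\le\prod_{i=0}^{t-1}\Bigl(1+\frac{2i}\Lambda\Bigr)\le\Bigl(1+\frac{t-1}\Lambda\Bigr)^t\le2^t. \tag{3.8}$$

Finally, $\lambda\le\lambda^{1/(k+1)}$. Hölder's inequality with $k+1$ equal exponents, followed by (3.7) and (3.8), shows that

$$\mathbb E\,\lambda\le\Bigl(\mathbb E\frac\lambda{m_1\cdots m_k}\ \prod_{j=1}^k\mathbb E\,m_j\Bigr)^{1/(k+1)}\le\Bigl(\frac{2^{kt}\Delta}{N^t}\Bigr)^{1/(k+1)}.$$

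Substituting in (3.6) and applying Markov's inequality completes the proof of the next theorem.

**Theorem 3.1.** *For any maps $\psi_i$ as above, the quantity (3.2) satisfies $\mathbb E\,\eta^t\le\eta_0^t$, where*

$$\eta_0=2^k\left(\frac{2^kJe^L(1+s/t)^L}{N}\right)^{1/(k+1)} .$$

*In particular, $\eta\le2\eta_0$ with probability at least $1-2^{-t}$.*

Suppose that $k$ and $J$ are fixed and the primes are of comparable size. Then $\eta_0\to0$ whenever $s=o(N^{1+1/L-1/k})$. This threshold is exact when $L$ divides $k$. Indeed, a group of $k/L$ consecutive factors $\Sigma_jC_j$, with its rightmost $C_j$ removed, has a fixed sparsity pattern with $O(N^{1+1/L-1/k})$ entries. Storing these entries represents $U$ exactly with degree $L$.

The choice of $t$ as a small fraction of $N$ was suggested by the cell-sampling arguments used for data structures [11].

## 4. A family of weighted Toeplitz problems

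We now make $U$ appear as a block of $A^{-1}$. Two familiar ideas are involved. One is to encode a product of orthogonal matrices in an inverse by means of an auxiliary "clock" index, as in [5]. The other is that the Chebyshev bound is attained when the eigenvalues lie at the extreme points of $T_k$; see [4]. Our task is to realize both with one circulant and one diagonal matrix, without loss in the constant.

*A model problem.* Let $h=\lceil\log_2(k+1)\rceil$. Identify the integers $0,\dots,2^h-1$ with binary strings, and let $\oplus$ denote bitwise addition modulo $2$. For binary strings of any length, $e_i$ denotes the standard basis and $\hat e_i$ the Walsh basis. The latter consists of tensor products of $\hat e_0=(1,1)^T/\sqrt2$ and $\hat e_1=(1,-1)^T/\sqrt2$.

Define $G_l$ and $Z_l$ on $\mathbb R^{2^h}$ by $G_le_i=e_{i\oplus l}$ and $Z_l\hat e_i=\hat e_{i\oplus l}$. Then $Z_l$ is diagonal with entries $\pm1$, and $G_l$ is diagonal with entries $\pm1$ in the Walsh basis. On $\mathbb R^{2^h}\otimes\mathbb R^{2^h}\otimes\mathbb R^N$ set

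$$E_*=\sum_{i=1}^ke_ie_i^T\otimes Z_{(i-1)\oplus i}\otimes\Sigma_i+\sum_{i\notin\{1,\dots,k\}}e_ie_i^T\otimes I\otimes I,$$

$$R_*=\sum_{j=1}^{k-1}G_{j\oplus(j+1)}\otimes\hat e_j\hat e_j^T\otimes C_{j+1}+\sum_{j\notin\{1,\dots,k-1\}}I\otimes\hat e_j\hat e_j^T\otimes I .$$

Both matrices are symmetric involutions, so $K_*=(I+R_*)/2$ is an orthogonal projector. Merging the first two indices, we can write

$$E_*=\sum_{z\in\{0,1\}^{2h}}e_ze_z^T\otimes E_z,\qquad K_*=\sum_{z\in\{0,1\}^{2h}}\hat e_z\hat e_z^T\otimes K_z. \tag{4.1}$$

Each $E_z$ is a diagonal sign matrix. Each $K_z$ is either $I$ or one of the projectors $(I\pm C_j)/2$.

For $1\le i\le k$ let

$$\Phi_i=e_i\otimes\hat e_{i-1}\otimes C_iU_{i-1},\qquad \Psi_i=e_i\otimes\hat e_i\otimes U_i .$$

The columns of these $2k$ matrices form an orthonormal set. The matrix $E_*$ exchanges $\Phi_i$ and $\Psi_i$. The matrix $R_*$ exchanges $\Psi_j$ and $\Phi_{j+1}$ for $1\le j<k$, and fixes $\Phi_1$ and $\Psi_k$. Put

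$$Y_0=\Phi_1,\qquad Y_j=\tfrac12(\Psi_j+\Phi_{j+1})\quad(0<j<k),\qquad Y_k=\Psi_k .$$

Then $K_*\Phi_i=Y_{i-1}$ and $K_*\Psi_i=Y_i$. Consequently $B_*=K_*E_*K_*$ satisfies

$$B_*Y_0=Y_1,\qquad B_*Y_j=\tfrac12(Y_{j-1}+Y_{j+1})\quad(0<j<k),\qquad B_*Y_k=Y_{k-1}.$$

With all Chebyshev polynomials evaluated at $\tau$, their three-term recurrence gives

$$(\tau I-B_*)\Bigl(\tfrac12T_kY_0+\sum_{j=1}^{k-1}T_{k-j}Y_j+\tfrac12Y_k\Bigr)=\tfrac12(\tau T_k-T_{k-1})\,Y_0 .$$

The same identity holds with each $Y_j$ replaced by $Y_{k-j}$.

Let $F_*=[\,Y_0,\ Y_kU^T\,]$. Its two blocks are $e_1\otimes\hat e_0\otimes C_1$ and $e_k\otimes\hat e_k\otimes I$, so $F_*$ does not depend on the signs. The two identities show that

$$F_*^T(\tau I-B_*)^{-1}F_*=\frac{T_k}{\tau T_k-T_{k-1}}\,\Omega,\qquad \Omega=\begin{bmatrix}I&\varepsilon_kU^T\\ \varepsilon_kU&I\end{bmatrix}. \tag{4.2}$$

*Passing to a circulant.* The matrix $K_*$ is a convolution on $\mathbb Z_2^{2h}\times\mathcal X$, which is not a cyclic group. We therefore replace each factor $\mathbb Z_2$ by a different group of odd prime order.

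For odd $q\ge3$, split $\mathbb Z_q$ into two sets of sizes $(q+1)/2$ and $(q-1)/2$. Let $\Pi_q^0,\Pi_q^1$ be the corresponding diagonal projectors. Let $V_q$ be the $q$-by-$2$ matrix whose columns are the normalized indicator vectors of the two sets. Then

$$q^{-1/2}\mathbf 1=V_q(\cos\varphi,\sin\varphi)^T,\qquad \frac\pi4-\varphi=\frac12\arcsin\frac1q\le\frac1q .$$

The plane rotation $O_q$ that takes $\hat e_0$ to $(\cos\varphi,\sin\varphi)^T$ thus satisfies $\|O_q-I\|_2\le1/q$. Define the circulant projectors $\Gamma_q^0=\mathbf1\mathbf1^T/q$ and $\Gamma_q^1=I-\Gamma_q^0$. For $i\in\{0,1\}$ we have the exact relations

$$\Pi_q^iV_q=V_q\,e_ie_i^T,\qquad \Gamma_q^iV_qO_q=V_qO_q\,\hat e_i\hat e_i^T. \tag{4.3}$$

Choose distinct odd primes $q_1,\dots,q_{2h}$, different from the $p_j$, and let $n=Nq_1\cdots q_{2h}$. Define

$$E=\sum_z\Bigl(\bigotimes_i\Pi_{q_i}^{z_i}\Bigr)\otimes E_z,\qquad K=\sum_z\Bigl(\bigotimes_i\Gamma_{q_i}^{z_i}\Bigr)\otimes K_z,\qquad D^2=\frac{b+a}2I-\frac{b-a}2E. \tag{4.4}$$

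Here $E$ is a diagonal sign matrix, so every diagonal entry of $D^2$ is $a$ or $b$. The matrix $K$ is a real orthogonal projector that does not depend on the signs. It commutes with all translations of $\prod_i\mathbb Z_{q_i}\times\mathcal X$. By the Chinese remainder theorem this group is $\mathbb Z_n$. In the corresponding ordering $K$ is circulant, and in particular Toeplitz.

Let $V=(\bigotimes_iV_{q_i})\otimes I_N$ and $O=(\bigotimes_iO_{q_i})\otimes I_N$. Equations (4.1) and (4.3) give $EV=VE_*$ and $KVO=VOK_*$. It follows that

$$(KEK)\,VO=VO\,B,\qquad B=K_*O^TE_*OK_* .$$

Set $F=VOF_*$, so that $KF=F$. The matrices $A$ and $\frac{b-a}2(\tau I-KEK)$ commute with $K$ and agree on its range. Hence

$$F^TA^{-1}F=\frac2{b-a}\,F_*^T(\tau I-B)^{-1}F_* .$$

Put $\xi=\kappa\sum_i1/q_i$. Since $\tau-1=2/(\kappa-1)$, we have

$$\|B-B_*\|_2\le2\|O-I\|_2\le2\sum_i\frac1{q_i}\le\xi(\tau-1).$$

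Also $\tau I-B_*\succeq(\tau-1)I$. Thus $\tau I-B$ lies between $(1-\xi)(\tau I-B_*)$ and $(1+\xi)(\tau I-B_*)$ in the semidefinite order. Inverting and using (4.2), we arrive at the property we need.

**Proposition 4.1.** *Let $K$ and $D$ be given by (4.4), and suppose that $\xi\le1/2$. The matrix $F=[F_0,F_1]$ has $2N$ orthonormal columns in the range of $K$ and does not depend on the signs. There is a scalar $\zeta>0$ such that, for every choice of signs,*

$$\frac\Omega{1+\xi}\preceq\frac{F^TA^{-1}F}\zeta\preceq\frac\Omega{1-\xi}. \tag{4.5}$$

*In particular, $\|\zeta^{-1}F^TA^{-1}F-\Omega\|_2\le4\xi$.*

## 5. Lower bounds on errors and eigenvalues

Fix integers $1\le L<k$ and a number $0\le\delta<1/L-1/k$. Define

$$\beta=1-L\delta-\frac Lk>0,\qquad \nu=\frac\beta{16hk},\qquad c=\frac\nu5 .$$

For large $d$, choose the $p_j$ in $[d,2d]$ and the $q_i$ in $[d^{k\nu},2d^{k\nu}]$. This is possible by the prime number theorem for arithmetic progressions. With implied constants depending only on $L,k,\delta$,

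$$t\asymp N^{1-1/k},\qquad q_i\asymp N^\nu,\qquad n\asymp N^{1+\beta/(8k)} .$$

In particular, $n\le N^2$ and $t\ge n^{1/3}$ for large $d$.

We shall use Theorem 3.1 with $s\le2n^{1+\delta+c}$ and $J\le2n^c$. In this range $s/t=O(N^{\delta+1/k+\beta/(4k)+2c})$. Since $L+1\le k$,

$$\frac{J(1+s/t)^L}N=O\bigl(N^{-\beta+\beta/4+2ck}\bigr)=O\bigl(N^{-\beta/2}\bigr),$$

and so $\eta_0=O(N^{-\beta/(2k+2)})=O(N^{-4\nu})$. Assume that $\kappa\le n^c$. Then $\kappa\le N^{2c}$, and

$$\xi+\kappa\sqrt{\eta_0}=O\bigl(N^{2c-\nu}\bigr)=O\bigl(N^{-3c}\bigr)=o(n^{-c}). \tag{5.1}$$

*Errors.* Consider a scheme of degree $L$, storage at most $n^{1+\delta}$, and width at most $n^c$. We test it on the right-hand sides $g_u=F_0e_u$. These come from problems of the form (1.1), since $f=D^{-2}g_u$ gives $K^TD^2f=g_u$.

Apply Theorem 3.1 to $\psi_i(\theta,u)=F_1^T\phi_i(\theta,g_u)$, and suppose that the event $\eta\le2\eta_0$ occurs. Fix any $\theta$ and write $\eta_u=\|Q_{\theta,u}Ue_u\|_2^2$. All but a fraction $\sqrt{2\eta_0}$ of the indices $u$ satisfy $\eta_u\le\sqrt{2\eta_0}$.

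For such a $u$, let $w$ be the unit vector in the direction of $(I-Q_{\theta,u})Ue_u$, and let $y=F_1w$. Then $w^TUe_u=\sqrt{1-\eta_u}\ge1-\eta_u$, and $y$ is orthogonal to $\mathcal S(\theta,g_u)$. Let $x=A^{-1}g_u$ and $z\in\mathcal S(\theta,g_u)$. The Cauchy–Schwarz inequality gives

$$|y^TA^{-1}g_u|=|y^T(x-z)|\le\|y\|_{A^{-1}}\|x-z\|_A .$$

Using $\|x\|_A=\|g_u\|_{A^{-1}}$ and Proposition 4.1, we obtain

$$\frac{\|x-z\|_A}{\|x\|_A}\ge\frac{|y^TA^{-1}g_u|}{\|y\|_{A^{-1}}\|g_u\|_{A^{-1}}}\ge\frac{\varepsilon_k(1-\eta_u)-4\xi}{1+4\xi}\ge\varepsilon_k-\sqrt{2\eta_0}-8\xi. \tag{5.2}$$

*Eigenvalues.* Now consider a preconditioner family of degree $L$ and storage at most $n^{1+\delta}$. Let $r=\lfloor n^c\rfloor$, and adjoin to $\theta$ the entries of $r$ free vectors $z_1,\dots,z_r\in\mathbb R^N$. Apply Theorem 3.1 to the $r+1$ maps

$$F_1^TX(\theta)F_0e_u,\quad z_1,\ \dots,\ z_r, \tag{5.3}$$

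and again suppose that $\eta\le2\eta_0$.

Let $X=X(\theta)$ be symmetric, and suppose that all but at most $r$ eigenvalues of $XA$ lie in $[\lambda_1,\lambda_2]\subset(0,\infty)$. Replace the outlying eigenvalues of $A^{1/2}XA^{1/2}$ by $\lambda_1$. This produces a symmetric $X'$ with

$$\operatorname{rank}(X-X')\le r,\qquad \lambda_1A^{-1}\preceq X'\preceq\lambda_2A^{-1}.$$

Put $\widehat X=\zeta^{-1}F^TX'F$, $\lambda_1'=\lambda_1/(1+\xi)$, and $\lambda_2'=\lambda_2/(1-\xi)$. By (4.5),

$$\lambda_1'\Omega\preceq\widehat X\preceq\lambda_2'\Omega .$$

The diagonal blocks of $\widehat X$ have norm at most $\lambda_2'$. Since $\widehat X$ is positive definite, the same is true of its lower left block $\widehat X_{10}$.

Choose $z_1,\dots,z_r$ to span the range of $F_1^T(X-X')F_0$. Then $\widehat X_{10}e_u$ lies in the span of (5.3) for every $u$. Because $\eta\le2\eta_0$, some $u$ satisfies

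$$|(Ue_u)^T\widehat X_{10}e_u|\le\lambda_2'\sqrt{2\eta_0}.$$

The vectors $y_\pm=(e_u,\pm Ue_u)$ have $y_\pm^T\Omega y_\pm=2(1\pm\varepsilon_k)$. Therefore

$$2\lambda_1'(1+\varepsilon_k)-2\lambda_2'(1-\varepsilon_k)\le y_+^T\widehat Xy_+-y_-^T\widehat Xy_-\le4\lambda_2'\sqrt{2\eta_0}.$$

As $1-\varepsilon_k\ge1-1/\tau\ge1/\kappa$, it follows that

$$\frac{\lambda_2}{\lambda_1}\ge\frac{1-\xi}{1+\xi}\cdot\frac{\kappa_k}{1+2\kappa\sqrt{2\eta_0}}. \tag{5.4}$$

Estimates (5.1), (5.2), and (5.4) prove our main theorem, with $\mathcal G=\{g_u:u\in\mathcal X\}$.

**Theorem 5.1.** *Let $1\le L<k$ be integers and let $0\le\delta<1/L-1/k$. There is a $c>0$ such that, for infinitely many $n$, there exist a real circulant orthogonal projector $K$ of order $n$, a nonempty orthonormal set $\mathcal G$ in its range, and a random diagonal sign matrix $E$ with the following properties. Let $0<a<b$ and $\mu>0$ satisfy $\kappa\le n^c$, and let $D^2=\frac{b+a}2I-\frac{b-a}2E$.*

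*(i) Fix a scheme of degree $L$, storage at most $n^{1+\delta}$, and width at most $n^c$. With probability at least $1-2^{-n^{1/3}}$, for every $\theta$ the inequality*

$$\min_{z\in\mathcal S(\theta,g)}\|A^{-1}g-z\|_A\ge(\varepsilon_k-n^{-c})\,\|A^{-1}g\|_A$$

*holds for all but a fraction $n^{-c}$ of the vectors $g\in\mathcal G$.*

*(ii) Fix a preconditioner family of degree $L$ and storage at most $n^{1+\delta}$. With probability at least $1-2^{-n^{1/3}}$, the following holds for every $\theta$ such that $X(\theta)$ is symmetric. If all but at most $n^c$ eigenvalues of $X(\theta)A$ lie in $[\lambda_1,\lambda_2]\subset(0,\infty)$, then*

$$\frac{\lambda_2}{\lambda_1}\ge(1-n^{-c})\,\kappa_k\ge(1-n^{-c})\,\frac\kappa{k^2}.$$

For $k=L+1$, both bounds match Proposition 2.1 up to the terms $n^{-c}$.

In particular, fix $\kappa$ and a tolerance $\epsilon\in(0,1)$, and consider schemes of fixed degree $L\ge1$, storage $n^{1+o(1)}$, and width $n^{o(1)}$. Such schemes can guarantee relative $A$-norm error $\epsilon$ on all problems of all large orders if and only if

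$$L+1\ge\frac{\operatorname{arccosh}(1/\epsilon)}{\operatorname{arccosh}\tau}.$$

For large $\kappa$ and small $\epsilon$, the right-hand side is asymptotic to $\frac12\sqrt\kappa\,\ln(2/\epsilon)$. Moreover, since $\kappa_k>1$, part (ii) rules out clustering at $1$ with a bounded number of outliers on these problems.

The kernel cannot have fixed bandwidth in a result of this kind. If it does, and $a,b,\mu$ are fixed, then polynomial approximation of $A^{-1}$ yields a banded approximate inverse of any prescribed accuracy. Such an inverse has degree $1$ and storage $O(n)$.

## 6. Examples

We begin with the preconditioners of [1]. With $W=D^{-2}$, the augmented system is

$$M\begin{bmatrix}y\\x\end{bmatrix}=\begin{bmatrix}f\\0\end{bmatrix}=:\bar f,\qquad M=\begin{bmatrix}W&K\\-K^T&\mu I\end{bmatrix}=H+S,$$

where $H$ and $S$ are the symmetric and skew-symmetric parts of $M$. The HSS preconditioner is a multiple of $(H+\alpha I)(S+\alpha I)$. The constraint preconditioner is $M$ with $W$ replaced by $\gamma I$, up to the sign of the second block row.

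Consider any method whose $j$th iterate lies in the span of $z_1,\dots,z_j$, where

$$z_i\in P_i^{-1}\operatorname{span}\{\bar f,Mz_1,\dots,Mz_{i-1}\} \tag{6.1}$$

and each $P_i$ is one of these two preconditioners. This includes the stationary iterations and full, restarted, and flexible GMRES, all started from zero.

Take the problem (4.4) with $f=Wg$ and $g\in\mathcal G$. Let $\mathcal L_i$ be the span of the first $2i+1$ vectors in the sequence

$$g,\quad Eg,\quad KEg,\quad EKEg,\quad KEKEg,\quad\dots$$

Since $K^2=K$, $E^2=I$, and $Kg=g$, we have $K\mathcal L_i\subseteq\mathcal L_i$ and $E\mathcal L_i\subseteq\mathcal L_{i+1}$.

Every function of $W$ is a linear combination of $I$ and $E$. The blocks of $(S+\alpha I)^{-1}$ and of the inverse constraint preconditioner are linear combinations of $I$ and $K$. Each block of $M$ and of $(H+\alpha I)^{-1}M$ is a function of $W$ times $I$ or $K$. It follows that $P_i^{-1}\bar f\in\mathcal L_1\times\mathcal L_1$, and that $P_i^{-1}M$ maps $\mathcal L_l\times\mathcal L_l$ into $\mathcal L_{l+1}\times\mathcal L_{l+1}$.

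By induction, the $x$-component of the $j$th iterate lies in $\mathcal L_j$. This is the search space of a single scheme of degree $j$, storage $n$, and width $2j+1$, whose parameter is the diagonal of $E$. Theorem 5.1(i) therefore applies.

**Corollary 6.1.** *Fix $j\ge1$, and take the problems of Theorem 5.1 with $L=j$, $k=j+1$, $\delta=0$, and $\kappa\le n^c$. For large $n$, with probability at least $1-2^{-n^{1/3}}$, all but a fraction $n^{-c}$ of the $g\in\mathcal G$ have the following property. After $j$ steps, every method (6.1) has relative $A$-norm error at least $\varepsilon_{j+1}-n^{-c}$. This holds even if the positive parameters $\alpha$ and $\gamma$ are chosen anew at each step with knowledge of the solution.*

By section 2, conjugate gradients preconditioned by $P$ reach error $\varepsilon_{j+1}$ in $j+1$ steps. Thus, in this norm and as $n\to\infty$, tuning the HSS parameter saves at most one step in the worst case.

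Table 6.1 applies Theorem 5.1(ii) to several classes of symmetric positive definite preconditioners for (1.2). The entries of all factors may be optimized jointly for $K$ and $D$. The third row uses the Gohberg–Semencul formula; see [8]. The fourth includes inverses of band matrices of bandwidth $O(r)$, whose off-diagonal blocks have rank $O(r)$.

**Table 6.1.** *Worst-case lower bounds on $\lambda_{\max}(XA)/\lambda_{\min}(XA)$, up to a factor $1-o(1)$, for $r=n^{o(1)}$ and $\kappa\le n^c$.*

| Form of $X$ | Degree | Storage | Lower bound |
|---|---|---|---|
| Circulant, or member of a fixed trigonometric algebra | 1 | $O(n)$ | $\kappa/4$ |
| Factorized banded inverse of bandwidth $r$, as in [12] | 2 | $O(rn)$ | $\kappa/9$ |
| Inverse of a positive definite Toeplitz matrix | 2 | $O(n)$ | $\kappa/9$ |
| Off-diagonal blocks of rank $r$ in a fixed dyadic partition | 2 | $O(rn\log n)$ | $\kappa/9$ |
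| Sum of $r$ products diagonal × circulant × diagonal, cf. [3] | 3 | $O(rn)$ | $\kappa/16$ |

These preconditioners are also limited in iteration count. If $X$ has degree $\ell\ge1$ and storage $n^{1+o(1)}$, then the vectors $(XA)^iXg$, $0\le i<j$, form a scheme of degree $j(\ell+1)-1$ in the parameters of $X$ and the weights. For fixed $j$, $\ell$, and $\kappa$, the worst-case error after $j$ preconditioned Krylov steps is therefore at least $\varepsilon_{j(\ell+1)}-o(1)$ along our sequence of orders. Symmetry of $X$ is not needed for this conclusion.

## 7. Conclusions and future work

For methods of fixed degree and nearly linear storage, the worst-case dependence on the weights in (1.1) is asymptotically that of constant-weight preconditioning with Chebyshev acceleration, at least for $\kappa\le n^c$. The better behavior often seen in practice must come from additional properties of the kernel, the weights, or the data, or from the moderate size of the problems. Our exponent $c$ is small, and we have not tried to optimize it.

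The model does not cover sparsity patterns or orderings chosen freely from the weights, or recursions whose depth grows with $n$, such as multigrid V-cycles. It would be interesting to extend the lower bound to these methods. We also do not know whether Theorem 5.1(ii) remains true without an upper bound on $\kappa$.
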